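\documentclass[authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\bX}{\mathbf{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\begin{document}
\begin{frontmatter}
\title{A short proof of posterior concentration for Bayesian Tobit regression with Horseshoe prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Tobit model describes a response that is recorded only above a known threshold. For its sparse high-dimensional version, a theorem of Mai (2025) states that the fractional posterior under the Horseshoe prior concentrates in R\'enyi divergence at the rate $s^*\log(p/s^*)/n$. The original proof combines two general PAC-Bayesian theorems with a small-ball estimate for the prior. We give a short, self-contained proof that uses none of them. The prior dominates a multiple of a Gaussian mixture centred at the true parameter, and a reflection about this centre bounds the marginal likelihood from below for every sample. This gives one exponential moment inequality, with explicit constants, which implies both assertions of the theorem. For $s^*\le p/2$, the only property of the design that we use is a second moment bound. For $s^*>p/2$, we use the fact that the original likelihood assumption forces a degenerate design, and we show that a second moment bound would not be enough.
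\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sc_intro}

Detection limits and non-negativity constraints produce responses whose value is unknown whenever it falls below a threshold. The standard regression model for such data is due to \citet{tobin}, and its Bayesian analysis goes back to \citet{chib}. For problems with more covariates than observations, \citet{jacobson} studied penalized Tobit likelihoods. \citet{mai2025} then proposed a Bayesian procedure, which combines a fractional power of the likelihood with the Horseshoe prior of \citet{carvalho}. The main theorem of that paper bounds the posterior mean of the R\'enyi divergence by a multiple of $s^*\log(p/s^*)/n$, in expectation and in probability. Here $n$ is the sample size, $p$ the dimension and $s^*$ the sparsity.

The only proof known to us is the original one, which follows the usual route for fractional posteriors \citep{zhang,bhattacharya,alquier}. It restricts the prior to a small Euclidean ball, bounds two moments of the log-likelihood ratio there, and applies a separate theorem of \citet{alquier} for each assertion. Those theorems rest on the Donsker--Varadhan formula and, for the bound in probability, on a variance estimate. The prior mass of the ball is supplied by a lemma quoted from \citet{mai2024}. An earlier estimate of this kind, with $\log p$ in place of $\log(p/s^*)$, is due to \citet{chakraborty}.

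In this paper we avoid the ball altogether. Given its scales, the Horseshoe prior is Gaussian, and its null coordinates are already centred at the truth. The other $s^*$ coordinates can be recentred by comparing two normal densities. Pairing $\beta_0+u$ with $\beta_0-u$ then removes the responses from the lower bound on the likelihood ratio, and what remains is a Gaussian integral. No Kullback--Leibler divergence, variational formula, variance bound or small-ball probability is needed. The conclusion is also stronger: the failure probability is exponentially small, and the constant grows only logarithmically with the second moment of the design.

Several ingredients are borrowed. The identity that converts a lower bound on the marginal likelihood into a R\'enyi bound underlies all the work on fractional posteriors cited above. Lower bounds on a marginal likelihood through bounded curvature and a recentred Gaussian are due to \citet{kakade}; see \citet{seeger} for the determinant form, \citet{huggins} for hierarchical priors, and \citet{dalalyan} for the recentring of a heavy-tailed sparsity prior. \citet{jacobson} use a quadratic majorization of the Tobit loss in their algorithm. Confining the global scale to a short interval, and treating the support and its complement separately, is standard for shrinkage priors \citep[see][]{chakraborty}. Our contribution is the Gaussian minorization of the Horseshoe prior in Lemma~\ref{lm_prior}, and its combination with these ideas into a single exponential moment bound.

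Two features of the original formulation need attention. First, its assumption on the likelihood holds only if the covariates vanish almost surely, so the theorem as printed also has a trivial proof. We therefore base our argument on a much weaker consequence of that assumption, which ordinary designs satisfy, and use the degeneracy only when $s^*>p/2$. Second, the quoted small-ball lemma fails in part of its stated range, so that avoiding it also closes a gap.

Section~\ref{sc_model} recalls the model and the method and states the results. Section~\ref{sc_conclusion} concludes. The complete proof is in \ref{sc_proofs}. The examples in \ref{sc_examples} show the limits of the statement and are not used in the proof.

\section{Bayesian sparse Tobit regression}
\label{sc_model}

\subsection{Sparse Tobit model}

Under the distribution $P_\beta$, $\beta\in\reals^p$, the pair $(y,X)$ satisfies
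\[
y=\max\{X^\top\beta+\epsilon,\,0\},
\]
where $\epsilon\sim\mathcal N(0,1)$ is independent of $X$ and the law of $X$ does not depend on $\beta$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. One observation has likelihood
\[
p_\beta(y,X)=
\begin{cases}
\phi(y-X^\top\beta), & y>0,\\
\Phi(-X^\top\beta), & y=0.
\end{cases}
\]
The data $(y_i,X_i)$, $1\le i\le n$, are independent with law $P_{\beta_0}$, and $L_n(\beta)=\prod_{i=1}^n p_\beta(y_i,X_i)$. The number $s^*$ of non-zero entries of $\beta_0$ satisfies $1\le s^*<n<p$ throughout.

\subsection{Method}

Let $\tau,\lambda_1,\dots,\lambda_p$ be independent, each with the half-Cauchy density $2/\{\pi(1+x^2)\}$ on $(0,\infty)$. The Horseshoe prior $\pi_{HS}$ is the law of a vector $\beta$ whose coordinates, given these variables, are independent with
\[
\beta_j\sim\mathcal N(0,\sigma_j^2),\qquad \sigma_j=\tau\lambda_j .
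\]
For $\alpha\in(0,1)$, the fractional posterior is
\[
\pi_{n,\alpha}(\dd\beta)\propto L_n(\beta)^\alpha\,\pi_{HS}(\dd\beta).
\]

\subsection{Theoretical result}

With $\mu$ the measure dominating the model, the R\'enyi divergence and its posterior mean are
\[
D_\alpha(P_\beta,P_{\beta_0})=\frac{1}{\alpha-1}\log\int p_\beta^{\alpha}\,p_{\beta_0}^{1-\alpha}\,\dd\mu,
\qquad
R_n=\int D_\alpha(P_\beta,P_{\beta_0})\,\pi_{n,\alpha}(\dd\beta).
\]
The hypotheses of \citet{mai2025} are as follows.

\begin{assume}
\label{as_p}
For some $b<1$, the dimension satisfies $p\le\exp(n^b)$.
\end{assume}

\begin{assume}
\label{as_beta}
The true parameter satisfies $\|\beta_0\|_\infty\le C_1$.
\end{assume}

\begin{assume}
\label{as_lik}
Put $\delta=\{s^*\log(p/s^*)/n\}^{1/2}$. For some measurable function $h$ with finite moments $B_1=\E h(X)$ and $B_2=\E h^2(X)$,
\[
|\log p_{\beta_0}(y,X)-\log p_\beta(y,X)|\le h(X)\|\beta-\beta_0\|_2^2
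\]
almost surely, whenever $\|\beta-\beta_0\|_2<\delta$.
\end{assume}

\begin{theorem}[Theorem 1 of \citealp{mai2025}]
\label{thm_main}
Let $\alpha\in(0,1)$. Under Assumptions \ref{as_p}--\ref{as_lik},
\begin{equation}
\label{eq_main}
\E R_n\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n,
\qquad
\mathbb P\left[R_n\le\frac{2(1+\alpha)}{1-\alpha}\,\varepsilon_n\right]\ge1-\frac{2}{n\varepsilon_n},
\end{equation}
where $\varepsilon_n=Ks^*\log(p/s^*)/n$ and $K>0$ depends only on $C_1,B_1,B_2$.
\end{theorem}

Our proof gives
\begin{equation}
\label{eq_K}
K=19+2C_1^2+6\log(1+2B_1),
\end{equation}
and uses neither Assumption~\ref{as_p} nor $B_2$. It goes through the next result, in which a moment bound replaces Assumption~\ref{as_lik}.

\begin{theorem}
\label{thm_exp}
Let $\alpha\in(0,1)$. Suppose that Assumption~\ref{as_beta} holds and that $\E\|X\|_2^2\le B$. Then
\begin{equation}
\label{eq_exp}
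\E\,e^{n(1-\alpha)R_n/2}\le e^{\Gamma/2},
\qquad
\Gamma=s^*\left\{C_1^2+10+4\log\frac{(1+B)p}{s^*}\right\}.
\end{equation}
Consequently, for every $\varepsilon\ge\Gamma/n$,
\begin{equation}
\label{eq_two}
\E R_n\le\frac{\varepsilon}{1-\alpha},
\qquad
\mathbb P\left[R_n>\frac{2\varepsilon}{1-\alpha}\right]\le e^{-n\varepsilon/2}\le\frac{2}{n\varepsilon}.
\end{equation}
\end{theorem}

Theorem~\ref{thm_exp} covers the two usual normalizations of the design.
\begin{itemize}
\item If $\E\|X\|_2^2$ is bounded by a constant, it gives \eqref{eq_main} for all $s^*\le p/2$, and the rate $s^*\log(ep/s^*)/n$ for all $s^*<n$.
\item If each covariate has second moment at most one, as in the simulations of \citet{mai2025}, we may take $B=p$. The rate is then $s^*\log(p)/n$. This gives \eqref{eq_main} whenever $s^*\le p^{1-\gamma}$ for a fixed $\gamma>0$, with $K$ depending only on $C_1$ and $\gamma$.
\end{itemize}
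Proposition~\ref{prop_lower} in \ref{sc_examples} shows that, in both cases, \eqref{eq_main} becomes false if the restriction on $s^*$ is dropped.

\begin{rmk}
\label{rmk_assumption}
Assumption~\ref{as_lik} bounds an increment of the log-likelihood by the square of the distance. The score must then vanish, which forces $X=0$; see \eqref{eq_h}. A natural repair is to subtract the linear Taylor term inside the absolute value. Since $-1\le(\log\Phi)''\le0$, the repaired inequality holds for every design with $h(X)=\|X\|_2^2/2$. For $s^*\le p/2$, our proof of Theorem~\ref{thm_main} works equally under the printed and the repaired assumption, with the same constant \eqref{eq_K}.
\end{rmk}

\section{Conclusion}
\label{sc_conclusion}

Concentration of the fractional Horseshoe posterior in Tobit regression follows from a Gaussian minorization of the prior and a reflection inequality for the likelihood. The reflection inequality holds for the normal probability of any interval, so Theorem~\ref{thm_exp} and its proof carry over to probit regression and to right or interval censoring at fixed thresholds. The argument gives no information at $\alpha=1$. We also leave open whether isotropic designs admit the rate $s^*\log(ep/s^*)/n$ when $s^*=p^{1-o(1)}$ and this rate tends to zero.

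\appendix

\section{Proofs}
\label{sc_proofs}

In the appendices we write $s=s^*$ and
\[
\Lambda(\beta)=\left\{\frac{L_n(\beta)}{L_n(\beta_0)}\right\}^{\alpha},
\qquad
Z=\int\Lambda\,\dd\pi_{HS},
\]
so that $\dd\pi_{n,\alpha}=Z^{-1}\Lambda\,\dd\pi_{HS}$. Since $0<L_n\le1$, we have $0<Z<\infty$.

\begin{proof}[\bf Proof of Theorem~\ref{thm_exp}]
Take $\eta^2=s/\{2p(1+B)\}$. Lemmas \ref{lm_prior} and \ref{lm_lik} below give, for every sample,
\[
Z\ge\left(2^{-10}e^{-C_1^2}\eta^7\right)^{s}\prod_{i=1}^n\left(1+\eta^2\|X_i\|_2^2\right)^{-1/2}.
\]
The $X_i$ are independent, $\E(1+\eta^2\|X\|_2^2)^{1/2}\le e^{\eta^2B/2}$, and $n\eta^2B/2\le s/4$. Therefore
\[
\log\E Z^{-1}\le s\left\{10\log2+C_1^2+\frac72\log\frac{2(1+B)p}{s}+\frac14\right\}\le\Gamma .
\]
The definition of $D_\alpha$ gives $\E\Lambda(\beta)=e^{-n(1-\alpha)D_\alpha(P_\beta,P_{\beta_0})}$. By Tonelli's theorem, the variable
\[
W=\int e^{n(1-\alpha)D_\alpha(P_\beta,P_{\beta_0})}\Lambda(\beta)\,\pi_{HS}(\dd\beta)
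\]
has mean one. Jensen's inequality under $\pi_{n,\alpha}$ gives $e^{n(1-\alpha)R_n}\le W/Z$. Hence, by the Cauchy--Schwarz inequality,
\[
\E\,e^{n(1-\alpha)R_n/2}\le(\E W)^{1/2}(\E Z^{-1})^{1/2}\le e^{\Gamma/2}.
\]
This is \eqref{eq_exp}. The two bounds in \eqref{eq_two} follow by Jensen's and Markov's inequalities, respectively.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_main}]
By continuity, one null set in Assumption~\ref{as_lik} serves for all $\beta$. For almost every $X\ne0$, we may thus apply the assumption at some $y>0$ with $\xi=y-X^\top\beta_0\neq0$. At such a point,
\[
\log p_{\beta_0}(y,X)-\log p_{\beta_0+u}(y,X)=\tfrac12(X^\top u)^2-\xi X^\top u .
\]
The choice $u=-a\,{\rm sign}(\xi)X/\|X\|_2$ yields
\begin{equation}
\label{eq_h}
\frac{\|X\|_2^2}{2}+\frac{|\xi|\,\|X\|_2}{a}\le h(X),\qquad 0<a<\delta .
\end{equation}

Let $s\le p/2$. Since $h\geq 0$ almost surely, the first term in \eqref{eq_h} shows that $\E\|X\|_2^2\le2B_1$. (It is the only term present under the repaired assumption of Remark~\ref{rmk_assumption}.) Take $B=2B_1$ and $K$ as in \eqref{eq_K}. As $\log(p/s)\ge\log2$, we have $\Gamma\le n\varepsilon_n$, and \eqref{eq_two} implies \eqref{eq_main}.

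Let $s>p/2$. The second term in \eqref{eq_h} is unbounded as $a\to0$, so $X=0$ almost surely. All the $P_\beta$ then coincide, $R_n=0$, and \eqref{eq_main} holds. This last argument is valid for every $s$, even if $h$ is allowed to depend on $y$.
\end{proof}

\subsection{Lemmas}

Let $\mathcal V_\eta$ be the set of diagonal $p\times p$ matrices with diagonal entries in $(0,\eta^2]$.

\begin{lemma}
\label{lm_prior}
Suppose that Assumption~\ref{as_beta} holds and that $0<\eta\le\{s/(2p)\}^{1/2}$. For every measurable $f\ge0$,
\[
\int f\,\dd\pi_{HS}\ge\left(2^{-10}e^{-C_1^2}\eta^7\right)^{s}\inf_{V\in\mathcal V_\eta}\int f\,\dd\mathcal N(\beta_0,V).
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $\beta_0$, and consider the event
\[
\mathcal E=\{1\le\sigma_j\le2\text{ for all }j\in S,\ \ \sigma_j\le\eta\text{ for all }j\notin S\}.
\]
The global scale $\tau$ lies in $[\eta^3/2,\eta^3]$ with probability at least $\eta^3/(2\pi)\geq\eta^3/16$. Given such a $\tau$, the $\sigma_j$ are independent, and the half-Cauchy density gives
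\[
\Pr(1\le\sigma_j\le2\mid\tau)\ge\frac{2\tau}{\pi(\tau^2+4)}\ge\frac{\eta^3}{16},
\qquad
\Pr(\sigma_j>\eta\mid\tau)\le\frac{\tau}{\eta}\le\frac{s}{2p}.
\]
By Bernoulli's inequality, $\{1-s/(2p)\}^{p/s}\ge1/2$. Thus
\[
\Pr(\mathcal E)\ge(\eta^3/16)^{s+1}\,2^{-s}\ge(2^{-9}\eta^6)^s .
\]

Now fix scales in $\mathcal E$. For $j\in S$ and $x\in\reals$, we have $x^2\le2C_1^2+(x-\beta_{0j})^2/\eta^2$, because $\eta^2\le1/2$. Hence
\[
\frac1{\sigma_j}\phi\Big(\frac{x}{\sigma_j}\Big)\ge\frac{\phi(x)}2
\ge\frac{\eta e^{-C_1^2}}{2}\cdot\frac1\eta\phi\Big(\frac{x-\beta_{0j}}{\eta}\Big).
\]
For $j\notin S$, the law $\mathcal N(0,\sigma_j^2)$ is already centred at $\beta_{0j}=0$ and has variance at most $\eta^2$. The conditional law of $\beta$ therefore dominates $(\eta e^{-C_1^2}/2)^s\,\mathcal N(\beta_0,V)$ for some $V\in\mathcal V_\eta$. Integrating over $\mathcal E$ proves the lemma.
\end{proof}

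\begin{lemma}
\label{lm_lik}
For every sample and every $V\in\mathcal V_\eta$,
\[
\int\Lambda\,\dd\mathcal N(\beta_0,V)\ge\prod_{i=1}^n\left(1+\eta^2\|X_i\|_2^2\right)^{-1/2}.
\]
\end{lemma}

\begin{proof}
For all real $z$ and $v$,
\[
\sqrt{\phi(z+v)\phi(z-v)}=e^{-v^2/2}\phi(z),
\qquad
\sqrt{\Phi(z+v)\Phi(z-v)}\ge e^{-v^2/2}\Phi(z).
\]
The inequality follows by integrating the identity over $(-\infty,z]$ and applying the Cauchy--Schwarz inequality. Let $\bX$ be the matrix with rows $X_i^\top$. Multiplying over the observations and using $\alpha<1$, we obtain for every $u\in\reals^p$
\[
\frac{\Lambda(\beta_0+u)+\Lambda(\beta_0-u)}2\ge\sqrt{\Lambda(\beta_0+u)\Lambda(\beta_0-u)}\ge e^{-\|\bX u\|_2^2/2}.
\]
Integrate with respect to the symmetric law $u\sim\mathcal N(0,V)$, under which $\bX u\sim\mathcal N(0,\bX V\bX^\top)$. This gives
\[
\int\Lambda\,\dd\mathcal N(\beta_0,V)\ge\det(I_n+\bX V\bX^\top)^{-1/2}.
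\]
The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality). Here these entries are $1+X_i^\top VX_i\le1+\eta^2\|X_i\|_2^2$.
\end{proof}

\section{Additional results on the range of validity}
\label{sc_examples}

The following examples show that the term $\log\{(1+B)p/s\}$ in Theorem~\ref{thm_exp} cannot lose its dependence on $B$, and that a moment bound cannot give the rate $s\log(p/s)/n$ when $s$ is close to $p$.

\begin{prop}
\label{prop_lower}
Fix $\alpha\in(0,1)$. Let $p=n+1$, and let $\beta_0$ have its first $s$ entries equal to one and the others equal to zero. There is $c_\alpha>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] For $s=n-1$, there is a centred Gaussian design with $\E\|X\|_2^2\le1$ and $\E R_n\ge c_\alpha$, whereas $s\log(p/s)/n\le2/n$.
\item[(b)] For $s=\lfloor n/\log^2n\rfloor$, there is a centred Gaussian design with covariance $\Sigma\preceq I_p$ and $\E R_n\ge c_\alpha s\log(p)/n$, whereas $\log(p/s)\sim2\log\log n$. Moreover, $\pi_{HS}(\|\beta-\beta_0\|_2<\delta)\le s^{-s/4}$.
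\end{itemize}
\end{prop}

Lemma~1 of \citet{mai2025} asserts that this last probability is at least $e^{-Ks\log(p/s)}$. Part (b) shows that no fixed $K$ can serve for all $s<n<p$. It does not conflict with the bound at the scale $s\log p$ in \citet{chakraborty}.

\begin{proof}
Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I_p$, and put
\[
|u|_\Sigma^2=u^\top\Sigma u,\qquad r=|\beta_0|_\Sigma,\qquad t=8nr^2,\qquad F=\{\beta:|\beta-\beta_0|_\Sigma\le r/2\}.
\]
We first show that $\E R_n\ge\alpha\phi(3)^2r^2/256$ for large $n$, provided that
\begin{equation}
\label{eq_cond}
1/p\le r\le1,\qquad t/\log p\to\infty,\qquad \pi_{HS}(F)\le e^{-t}.
\end{equation}

Let $\beta\notin F$. With probability at least $2\Phi(-1)-2\Phi(-2)>1/4$, we have both $|X^\top(\beta-\beta_0)|\ge r/2$ and $|X^\top\beta_0|\le2$. On this event the two censoring probabilities differ by at least $\phi(3)r/2$. Pinsker's inequality for R\'enyi divergences, $D_\alpha(P,Q)\ge(\alpha/2)(\int|\dd P-\dd Q|)^2$ \citep{vanerven}, gives
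\begin{equation}
\label{eq_sep}
D_\alpha(P_\beta,P_{\beta_0})\ge\alpha\phi(3)^2r^2/128,\qquad\beta\notin F.
\end{equation}

Next let $A=\{\beta:\|\beta\|_\infty\le p^{-3/2}\}$. Since $\Pr(|\beta_j|>x\mid\tau)\le\tau/x$, restricting to $\tau\le p^{-3}$ and taking a union bound gives $\pi_{HS}(A)\ge p^{-4}$ for $p\ge7$. Censoring does not increase the Kullback--Leibler divergence $\mathcal K$, so $\mathcal K(P_{\beta_0},P_\beta)\le|\beta-\beta_0|_\Sigma^2/2\le2r^2$ on $A$. Jensen's inequality under the prior conditioned on $A$ yields $-\E\log Z\le4\log p+t/4$. Jensen's inequality again, with $\E\Lambda\le1$, gives
\[
t\,\E\pi_{n,\alpha}(F)\le\E\log\left(\frac1Z\int e^{t\mathbf 1_F}\Lambda\,\dd\pi_{HS}\right)\le\log2+4\log p+\frac t4 .
\]
Thus $\E\pi_{n,\alpha}(F)\le1/2$ for large $n$, and \eqref{eq_sep} proves the claim. It remains to choose $\Sigma$ so that \eqref{eq_cond} holds.

(a) Take $\Sigma=I_p/(64n)$, so that $r^2=s/(64n)$ and $t=s/8$. On $F$ we have $\|\beta-\beta_0\|_2^2\le s/4$, so at most $s/4$ of the first $s$ coordinates are negative. Their signs are independent and uniform under the prior, and Hoeffding's inequality gives $\pi_{HS}(F)\le e^{-s/8}$.

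(b) Take $r^2=s\log(s)/(32n)$ and $\Sigma=I_p-(1-r^2/s)\beta_0\beta_0^\top/s$. Then $|\beta_0|_\Sigma=r\to0$ and $t=(s/4)\log s$. For large $n$, each $\beta\in F$ has the form $\theta\beta_0+w$ with $|\theta-1|\le1/2$, $w\perp\beta_0$ and $\|w\|_2\le1/5$. Hence $(\beta_1,\dots,\beta_s)$ lies in a cylinder of height $\sqrt s$ and radius $1/5$, on which every coordinate exceeds $1/4$. Any centred normal density is at most $4/\sqrt{2\pi e}<1$ on $[1/4,\infty)$. Conditioning on the scales, we see that $\pi_{HS}(F)$ is at most the volume of the cylinder. The unit ball of $\reals^k$ has volume at most $(2\pi e/k)^{k/2}$, so for large $n$
\[
\pi_{HS}(F)\le\sqrt s\left\{\frac{2\pi e}{25(s-1)}\right\}^{(s-1)/2}\le s^{-s/4}=e^{-t}.
\]
Since $\log s\sim\log p$, the risk bound follows. Finally, $\delta\le r/2$ for large $n$, so $F$ contains the Euclidean ball of radius $\delta$ about $\beta_0$.
\end{proof}

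\end{document}
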